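# Sharp poverty bounds under higher-degree TIP dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sordo and Ramos (2011) proved that TIP curve dominance of degree $m$ is equivalent to unanimity in a class $C_m$ of linear poverty measures. A measure in a larger class $C_n$, $n<m$, may reverse the ranking. For non-negative incomes and a common poverty line, we find the exact set of pairs of values that the measures in $C_n$ can take under dominance of degree $m$. This gives the best multiplicative and additive bounds on a reversal. Both have order $1/n-1/m$. We also show that, for populations of $N$ individuals with non-negative integer incomes and an integer poverty line $z$, the sequence of TIP orderings becomes constant at a degree asymptotic to $\frac12N\log z$ as $N$ and $z$ tend to infinity.

*MSC:* 91B82, 60E15

*Keywords:* Poverty measure, poverty ordering, TIP curve, inverse stochastic dominance, best constants.

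## 1. Introduction

A poverty ordering guarantees that all the measures in some class agree about which of two distributions has more poverty. When such an ordering is inconclusive, the usual remedy is to raise its degree. More distributions can then be ranked, but the guarantee covers fewer measures. It is natural to ask how strongly the excluded measures can disagree.

We study this question for the orderings based on the TIP curve of Jenkins and Lambert (1997). Throughout, incomes are non-negative random variables, $z>0$ is a common poverty line and $x^+=\max\{x,0\}$. If $X$ has distribution function $F_X$ and quantile function $F_X^{-1}$, its poverty gap at rank $t$ is $g_X(t)=(z-F_X^{-1}(t))^+$. The TIP curve and its iterated integrals are

$$G_X^{[1]}(p,z)=\int_0^p g_X(t)\,dt,\qquad G_X^{[n]}(p,z)=\int_0^pG_X^{[n-1]}(t,z)\,dt,\qquad p\in[0,1].$$

A linear poverty measure has the form

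$$I_X(\Phi,z)=\int_0^1 g_X(t)\,d\Phi(t),$$

where the weight function $\Phi$ is continuous and non-decreasing, with $\Phi(0)=0$ and $\Phi(1)=1$. Sign conditions on the derivatives of $\Phi$ define classes $C_1\supset C_2\supset\cdots$, where $C_1$ corresponds to concave $\Phi$. The main result of Sordo and Ramos (2011, Theorem 7) is that, for every integer $m\ge1$,

$$X\ge_{TIP(m,z)}Y\iff I_X(\Phi,z)\ge I_Y(\Phi,z)\ \text{ for all } I\in C_m. \tag{1}$$

The cases $m=1$ and $m=2$ appear in Duclos and Araar (2006) and Sordo *et al.* (2007), respectively.

The TIP orderings are versions, for censored incomes, of the inverse stochastic dominance of Muliere and Scarsini (1989). Characterizations like (1) are given in that setting by Wang and Young (1998) and Aaberge *et al.* (2021). De la Cal and Cárcamo (2010) and Guan *et al.* (2026) relate inverse dominance to expected order statistics. Nair *et al.* (2026) give a monotone ratio condition under which its degree can be lowered by one. To our knowledge, the exact loss caused by lowering the degree without extra assumptions has not been determined.

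In this paper, we strengthen (1) to

$$X\ge_{TIP(m,z)}Y\iff \frac{I_X(\Phi,z)}{z}\ge L_{n,m}\!\left(\frac{I_Y(\Phi,z)}{z}\right)\ \text{ for all } n\ge1 \text{ and all } I\in C_n, \tag{2}$$

where the $L_{n,m}$ are explicit convex functions. For $n\ge m$, $L_{n,m}$ is the identity and we recover (1). For $n<m$, we show that $L_{n,m}$ cannot be increased at any point. One consequence is that dominance of degree $m$ implies

$$I_X(\Phi,z)\ge\Big(1-\frac1{2n}+\frac1{2m}\Big)I_Y(\Phi,z)\quad\text{for all } I\in C_n,\ n<m. \tag{3}$$

We also determine, asymptotically, the degree beyond which no further pairs of populations of a given size with integer incomes can be ranked. A qualitative antecedent, for ordinary stochastic dominance, is the observation of Davidson and Duclos (2000) that strict dominance among the lowest incomes leads to dominance of some high degree.

One step of our proof majorizes a truncated power by a tangent truncated power of higher degree. Pinelis (1998, 1999) used this idea to compare tails and generalized moments under concavity assumptions on a tail. Here the distributions are unrestricted, and the tangent bound is paired with a chord bound in the opposite direction. For $n=1$, our multiplicative constant is $1-(1-1/m)^m$, and the elementary inequality behind that special case is well known (see Goemans and Williamson, 1994).

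Section 2 recalls the orderings and constructs $L_{n,m}$. The main results are proved in Section 3. Section 4 gives an example, and Section 5 closes with some remarks.

## 2. Poverty measures and comparison functions

We begin with the classes and orderings of Sordo and Ramos (2011). The condition on the highest derivative is written as a concavity condition, which accounts for the exceptional points allowed in their definition.

**Definition 1** *For an integer $n\ge1$, $C_n$ consists of the measures $I(\Phi,z)$ such that $\Phi$ has $n-1$ continuous derivatives on $(0,1)$, $(-1)^{i-1}\Phi^{(i)}\ge0$ for $1\le i\le n-1$, and $(-1)^{n-1}\Phi^{(n-1)}$ is non-decreasing and concave.*

Two families of weight functions giving members of $C_n$ are

$$\Phi_k(t)=1-(1-t)^k,\quad k=1,2,\dots,\qquad W_{p,n}(t)=1-\big((1-t/p)^+\big)^n,\quad 0<p\le1.$$

The measures $S_X(k,z)=I_X(\Phi_k,z)$ are called $S$-indices. By the formula for repeated integration,

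$$G_X^{[n]}(p,z)=\frac{p^n}{n!}\,I_X(W_{p,n},z). \tag{4}$$

**Definition 2** *For an integer $m\ge1$, we write $X\ge_{TIP(m,z)}Y$ if $S_X(k,z)\ge S_Y(k,z)$ for $k=1,\dots,m$ and $G_X^{[m]}(p,z)\ge G_Y^{[m]}(p,z)$ for all $p\in[0,1]$. We write $X\ge_{TIP(\infty,z)}Y$ if $S_X(k,z)\ge S_Y(k,z)$ for all integers $k\ge1$.*

Let $V$ be uniform on $(0,1)$ and put $U_X=F_X(zV)$. Since $g_X(t)$ is the length of $\{x\in(0,z):F_X^{-1}(t)\le x\}$, Fubini's theorem gives the standard formula

$$I_X(\Phi,z)=\int_0^z\Phi(F_X(x))\,dx=z\,E[\Phi(U_X)]. \tag{5}$$

The next representation is classical (see Williamson, 1956, and formula (26) of Sordo and Ramos, 2011). Together with (4), it proves (1).

**Lemma 3** *If $I(\Phi,z)\in C_n$, then $\Phi$ is a probability mixture of the functions $\Phi_k$, $1\le k\le n-1$, and $W_{p,n}$, $0<p\le1$.*

*Proof.* The functions $\psi_i=(-1)^i(1-\Phi)^{(i)}$, $0\le i\le n-1$, are non-negative and non-increasing, and $\psi_{n-1}$ is convex. Let $\mu$ be the measure on $(0,1]$ with $\mu((t,1])=-\psi_{n-1}'(t+)$ for $0<t<1$. Integrating this identity $n$ times from $t$ to $1$ and using $\Phi(1)=1$, we obtain

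$$1-\Phi(t)=\sum_{k=1}^{n-1}\frac{\psi_k(1-)}{k!}\,(1-\Phi_k(t))+\int_{(0,1]}(1-W_{p,n}(t))\,\frac{p^n}{n!}\,d\mu(p).$$

Monotone convergence as $t\downarrow0$ shows that the mixing weights have total mass one. □

For real $y$, define

$$K_m(y)=\big((1-y/m)^+\big)^m,\qquad K_\infty(y)=e^{-y}.$$

We use the convention $1/\infty=0$. Bernoulli's inequality gives $K_n\le K_m$ on the real line whenever $n<m\le\infty$.

**Lemma 4** *Let $1\le m\le\infty$ and $X\ge_{TIP(m,z)}Y$. Then $X\ge_{TIP(\infty,z)}Y$, and*

$$E[K_m(cU_X-a)]\le E[K_m(cU_Y-a)]\quad\text{for all } c>0,\ a\ge0.$$

*Proof.* For finite $m$, the function $t\mapsto K_m(-a)-K_m(ct-a)$ is a positive multiple of the weight function of a member of $C_m$. All the $S$-indices also belong to $C_m$. Both assertions therefore follow from (1) and (5). For $m=\infty$, apply (5) term by term to $e^{a-ct}=e^{a-c}\sum_{k\ge0}c^k(1-t)^k/k!$. □

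In the rest of this section, $1\le n<m\le\infty$ are fixed. Consider the quotient

$$B(a,y)=\frac{K_m(-a)-K_m(y)}{K_n(-a)-K_n(y)},\qquad a\ge0,\quad y>-a.$$

**Lemma 5** *For each $a\ge0$, $B(a,\cdot)$ has a unique minimizer $y_a$ on $(-a,\infty)$. It belongs to $[1,n]$ and depends continuously on $a$.*

*Proof.* For $y<n$, let $R(y)=K_m'(y)/K_n'(y)>0$. Direct differentiation gives

$$(\log R)'(y)=\frac{(1-n/m)(y-1)}{(n-y)(1-y/m)}. \tag{6}$$

On $(-a,n)$, the derivative $\partial B/\partial y$ has the sign of

$$J(y)=R(y)\{K_n(-a)-K_n(y)\}-\{K_m(-a)-K_m(y)\}.$$

We have $J(-a)=0$ and $J'(y)=R'(y)\{K_n(-a)-K_n(y)\}$. By (6), $J$ is strictly decreasing, hence negative, on $(-a,1)$. If $n\ge2$, then $J$ is strictly increasing on $(1,n)$ and tends to $+\infty$ as $y\uparrow n$, because $R$ does. On $[n,\infty)$, the denominator of $B$ is constant, so $B(a,y)>B(a,n)$ for $y>n$.

Thus the unique minimizer is $1$ if $n=1$, and is the zero of $J$ in $(1,n)$ otherwise. Its continuity follows from uniqueness, the compactness of $[1,n]$ and the continuity of $B$ on $[0,\infty)\times[1,n]$. □

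**Definition 6** *Let $\beta(a)=B(a,y_a)$ and $b(a)=K_m(-a)/K_n(-a)$. The comparison function of degrees $n<m$ is*

$$L_{n,m}(v)=\sup_{a\ge0}\{1-b(a)+\beta(a)v\},\qquad v\in[0,1].$$

*For $n\ge m$, we set $L_{n,m}(v)=v$.*

Since $b(a)\ge1$ and $\beta(a)\le\lim_{y\to\infty}B(a,y)=b(a)$, each of these lines lies on or below the diagonal at $v=0$ and at $v=1$. Also, $b(0)=1$, and $y_a\ge1$ gives $\beta(a)\ge b(a)-1/K_n(-a)$, where $K_n(-a)\to\infty$ as $a\to\infty$. Hence

$$L_{n,m}(v)\le v,\qquad L_{n,m}(0)=0,\qquad L_{n,m}(1)=1. \tag{7}$$

The choice $a=0$ gives $L_{n,m}(v)\ge\rho_{n,m}v$, where

$$\rho_{n,m}=\beta(0)=\min_{1\le y\le n}\frac{1-K_m(y)}{1-K_n(y)}. \tag{8}$$

**Lemma 7** *For $1\le n<m\le\infty$, we have $\rho_{n,m}\ge1-\frac12\left(\frac1n-\frac1m\right)$.*

*Proof.* For $n=1$, the claim is $K_m(1)\le\frac12(1-1/m)$. It follows from $(1+1/(m-1))^{m-1}\ge2$ if $m$ is finite, and from $e>2$ otherwise.

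Let $n\ge2$ and $0<y<n$, and put $\kappa(\theta)=(1-\theta y)^{1/\theta}$ for $0<\theta\le1/n$. Then

$$-\kappa'(\theta)=\theta^{-2}(1-\theta y)^{1/\theta-1}\{\theta y+(1-\theta y)\log(1-\theta y)\}. \tag{9}$$

Writing $\kappa(\theta)=e^{-\sigma}$, with $\sigma>0$, we obtain

$$\frac{d}{d\theta}\log(1-\kappa(\theta))=\frac{e^{\theta\sigma}-1-\theta\sigma}{\theta^2(e^\sigma-1)}\le\frac{4(e^{\sigma/2}-1-\sigma/2)}{e^\sigma-1}\le\frac12.$$

The first inequality follows from the exponential series and $\theta\le1/2$. The second holds because $e^\sigma-1-8(e^{\sigma/2}-1-\sigma/2)$ vanishes at zero and has derivative $(e^{\sigma/2}-2)^2$. Integration over $(1/m,1/n)$ gives $B(0,y)\ge\exp\{-\frac12(1/n-1/m)\}$. Since $y_0\in(1,n)$, the claim follows. □

## 3. Characterizations

We can now state the main result. Its second part shows that dominance of degree $m$ imposes no further restriction on the values of the measures in $C_n$, up to taking a closure when $m=\infty$.

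**Theorem 8** *Let $z>0$ and $1\le m\le\infty$.*

*(i) The equivalence (2) holds for all non-negative income random variables $X$ and $Y$.*

*(ii) Let $1\le n<m$. Consider the set of all pairs $(u,v)=(I_X(\Phi,z)/z,\ I_Y(\Phi,z)/z)$ with $X\ge_{TIP(m,z)}Y$ and $I\in C_n$. For finite $m$, this set equals*

$$\{(u,v):0\le v\le1,\ L_{n,m}(v)\le u\le1\}. \tag{10}$$

*For $m=\infty$, it is a dense subset of (10). In both cases, it is enough to use variables $X$ and $Y$ that take at most two values each.*

*Proof.* (i) Suppose that $X\ge_{TIP(m,z)}Y$. The case $n\ge m$ follows from (1), so let $n<m$. Fix $a\ge0$ and $p\in(0,1]$, and put $c=(n+a)/p$. Then

$$K_n(ct-a)=K_n(-a)(1-W_{p,n}(t)).$$

The function $H(t)=\{K_m(-a)-K_m(ct-a)\}/K_n(-a)$ satisfies

$$\beta(a)W_{p,n}(t)\le H(t)\le b(a)-1+W_{p,n}(t),\qquad t\in[0,1].$$

The left inequality follows from the minimality of $\beta(a)$, and the right one from $K_n\le K_m$. By Lemma 4, $E[H(U_X)]\ge E[H(U_Y)]$. Therefore

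$$E[\Phi(U_X)]\ge1-b(a)+\beta(a)E[\Phi(U_Y)] \tag{11}$$

holds for $\Phi=W_{p,n}$. It also holds for $\Phi=\Phi_k$, by Lemma 4 and (7). Since (11) is preserved by probability mixtures, Lemma 3 extends it to the whole of $C_n$. Taking the supremum over $a$ and using (5), we obtain the inequalities in (2).

For the converse with finite $m$, take $n=m$ and apply (1). If $m=\infty$, the inequalities in (2) and Lemma 7 give $S_X(k,z)\ge(1-\frac1{2n})S_Y(k,z)$ for all $k$ and $n$. Now let $n\to\infty$.

(ii) By (i), every pair lies in (10). To construct pairs on the lower boundary, fix $a>0$ and put

$$y=y_a,\qquad \lambda=\frac a{a+y},\qquad P=-K_m'(-a),\qquad Q=-K_m'(y).$$

Since $1\le y\le n<m$, we have $P>1>Q>0$. Define $q$ and $w$ by

$$\frac1q=\frac{1-\lambda}P+\frac\lambda Q,\qquad w=\frac{q\lambda}Q=\frac{aP}{aP+yQ}.$$

The first step is to prove that

$$q\,h(0)\le(1-w)h(-a)+w\,h(y). \tag{12}$$

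For finite $m$, we claim this for every $h\ge0$ such that $h^{1/m}$ is convex on $[-a,y]$. For $m=\infty$, we claim it for $h(x)=e^{-sx}$, $s\ge0$.

Let $m$ be finite. Since $(1-\lambda)a=\lambda y$, the positive numbers $\omega_1=(1-\lambda)(1+a/m)$ and $\omega_2=\lambda(1-y/m)$ add up to one. The convexity of $h^{1/m}$, followed by Jensen's inequality, gives

$$h(0)\le\left(\omega_1\frac{h(-a)^{1/m}}{1+a/m}+\omega_2\frac{h(y)^{1/m}}{1-y/m}\right)^m\le\frac{1-\lambda}P\,h(-a)+\frac\lambda Q\,h(y),$$

which is (12). For $m=\infty$, (12) reads $1\le(1-\lambda)e^{(s-1)a}+\lambda e^{-(s-1)y}$, which is again Jensen's inequality.

In both cases, (12) is strict for $h=1$ and is an equality for $h=K_m$. Hence $0<q<1$ and

$$q=K_m(-a)-w\,\beta(a)\{K_n(-a)-K_n(y)\}.$$

It follows that the numbers

$$u_a=1-\frac q{K_n(-a)},\qquad v_a=w\left(1-\frac{K_n(y)}{K_n(-a)}\right)$$

satisfy

$$u_a=1-b(a)+\beta(a)v_a. \tag{13}$$

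The second step is to realize $(u_a,v_a)$. Given $0<t_1<t_2<1$, let $X$ equal $0$ with probability $t_1$ and $qz$ otherwise. Let $Y$ equal $(1-w)z$ with probability $t_2$ and $z$ otherwise. For any weight function $\Phi$, with $\psi=1-\Phi$, formula (5) gives

$$1-\frac{I_X(\Phi,z)}z=q\,\psi(t_1),\qquad 1-\frac{I_Y(\Phi,z)}z=(1-w)\psi(0)+w\,\psi(t_2). \tag{14}$$

Put $p=\varepsilon(a+n)$, with $\varepsilon>0$ small enough that $p<1$.

For finite $m$, take $t_1=\varepsilon a$ and $t_2=\varepsilon(a+y)$, and reduce $\varepsilon$ so that $(1-t_2)^m\ge q$. Then (14) gives $S_X(k,z)\ge S_Y(k,z)$ for $k\le m$. For each $p'\in(0,1]$, inequality (12) applies to $h(x)=1-W_{p',m}(\varepsilon(a+x))$. By (14) and (4), it gives $G_X^{[m]}(p',z)\ge G_Y^{[m]}(p',z)$. Thus $X\ge_{TIP(m,z)}Y$. The choice $\Phi=W_{p,n}$ in (14) yields exactly the pair $(u_a,v_a)$.

For $m=\infty$, take $t_1=1-e^{-\varepsilon a}$ and $t_2=1-e^{-\varepsilon(a+y)}$. Then (12) with $s=k\varepsilon$, multiplied by $e^{-k\varepsilon a}$, gives $S_X(k,z)\ge S_Y(k,z)$ for every $k$. The pair obtained from $\Phi=W_{p,n}$ tends to $(u_a,v_a)$ as $\varepsilon\downarrow0$.

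The set (10) is closed, because $L_{n,m}$ is a supremum of affine functions. In both cases, therefore, $u_a\ge L_{n,m}(v_a)$, and (13) shows that equality holds.

The last step is to cover all of (10). By Lemma 5, $v_a$ is continuous in $a$. Since $1\le y\le n$ and $0<-K_m'(n)\le Q\le1$, we have $v_a\to0$ as $a\downarrow0$ and $v_a\to1$ as $a\to\infty$. So $v_a$ takes every value in $(0,1)$. By (7), the two ends of the lower boundary are given by $X=Y=z$ and $X=Y=0$.

In all these constructions $X\le z$. Replacing $X$ by $\theta X$, $0\le\theta\le1$, therefore changes each $I_X(\Phi,z)$ into $z-\theta(z-I_X(\Phi,z))$. This preserves dominance and moves $u$ continuously up to $1$, leaving $v$ fixed. □

Theorem 8 determines the largest relative and absolute reversals. To describe the latter, let $n<m$ and $D=K_m-K_n$. We have $R(0)=1$, so (6) gives $R>1$ on $(-\infty,0)$. Thus $D(-a)$ is strictly increasing in $a\ge0$. It starts at zero and is unbounded, since $m>n$. We may therefore define $M$, $a^*>0$ and $\delta_{n,m}$ by

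$$M=\max_{y\ge0}D(y),\qquad D(-a^*)=M,\qquad\delta_{n,m}=\frac M{K_n(-a^*)}. \tag{15}$$

**Corollary 9** *Let $1\le n<m\le\infty$. If $X\ge_{TIP(m,z)}Y$, then, for all $I\in C_n$,*

$$I_X(\Phi,z)\ge\rho_{n,m}\,I_Y(\Phi,z)\qquad\text{and}\qquad I_X(\Phi,z)\ge I_Y(\Phi,z)-\delta_{n,m}\,z.$$

*Both constants are best possible, and (3) holds. As $n\to\infty$, uniformly in $m>n$,*

$$\frac{1-\rho_{n,m}}{1/n-1/m}\to\max_{y\ge1}\frac{y^2}{2(e^y-1)}\approx0.324,\qquad\frac{\delta_{n,m}}{1/n-1/m}\to2x_0^2\approx0.155,$$

*where $x_0$ is the positive solution of $xe^x=e^{-1}$.*

*Proof.* The first inequality is (11) with $a=0$, and (3) follows from Lemma 7. By (13), $u_a/v_a\le\beta(a)$, which tends to $\rho_{n,m}$ as $a\downarrow0$. Hence $\rho_{n,m}$ cannot be increased.

Next, for $y>-a^*$,

$$B(a^*,y)-1=\frac{M-D(y)}{K_n(-a^*)-K_n(y)}\ge0,$$

with equality where the maximum in (15) is attained. So $\beta(a^*)=1$, while $b(a^*)-1=\delta_{n,m}$. The second inequality is now (11) with $a=a^*$, and (13) shows that it is sharp.

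For the limits, observe that $D(y)/(1/n-1/m)$ is the average over $\theta\in(1/m,1/n)$ of the right-hand side of (9), taken to be zero when $\theta y\ge1$. For $|x|<1$,

$$x+(1-x)\log(1-x)=\sum_{j\ge2}\frac{x^j}{j(j-1)}.$$

Thus (9) tends to $y^2e^{-y}/2$ as $\theta\downarrow0$, uniformly for bounded $y$, and it lies between $0$ and $y^2e^{-y/2}$ when $y\ge0$ and $\theta\le1/2$. Consequently,

$$\frac{D(y)}{1/n-1/m}\to\frac{y^2e^{-y}}2$$

uniformly in $y\ge-1$ and $m>n$. The first limit follows from $1-\rho_{n,m}=\max_{y\ge1}D(y)/(1-K_n(y))$. Moreover, $M/(1/n-1/m)\to2e^{-2}$. By monotonicity, $a^*$ tends to the positive root of $a^2e^a/2=2e^{-2}$, which is $2x_0<1$. The second limit is therefore $2e^{-2-2x_0}=2x_0^2$. □

Since $\delta_{n,m}>0$, all the TIP orderings are different. On finite populations with integer incomes, however, only finitely many of them differ. For positive integers $N$ and $z$, consider the distributions that give mass $1/N$ to each of $N$ non-negative integer incomes, not necessarily distinct. Let $d(N,z)$ be the least $n$ such that $X\ge_{TIP(\infty,z)}Y$ implies $X\ge_{TIP(n,z)}Y$ for all such distributions. By (1) and Lemma 4, this is the first degree from which all the orderings, including that of infinite degree, coincide.

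**Theorem 10** *For all positive integers $N$ and $z$, we have $d(N,z)\le\lceil N\log(4\sqrt z)\rceil$. Moreover,*

$$\frac{d(N,z)}{N\log z}\to\frac12\qquad\text{as }\min\{N,z\}\to\infty.$$

*Proof.* For $0\le j<N$, let $c_j=z\{\Pr(U_Y=j/N)-\Pr(U_X=j/N)\}$. These numbers are integers, and they satisfy

$$\sum_jc_j^+\le z,\qquad\sum_j(-c_j)^+\le z. \tag{16}$$

By (5), with $\psi=1-\Phi$,

$$I_X(\Phi,z)-I_Y(\Phi,z)=\sum_{j=0}^{N-1}c_j\,\psi(j/N). \tag{17}$$

Conversely, every integer sequence satisfying (16) arises in this way: take the $i$th smallest incomes of $Y$ and $X$ to be $\sum_{j<i}c_j^+$ and $\sum_{j<i}(-c_j)^+$, respectively.

We first prove the upper bound. Suppose that $X\ge_{TIP(\infty,z)}Y$. We may assume that some $c_j$ is non-zero, and we let $c_i$ be the first such term. Taking $\Phi=\Phi_k$ in (17) gives

$$\sum_{j=0}^{N-i-1}c_{i+j}\Big(1-\frac j{N-i}\Big)^k\ge0,\qquad k\ge1. \tag{18}$$

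Letting $k\to\infty$ shows that $c_i\ge1$. If $i=N-1$, then (17) is non-negative for every $\Phi$. Otherwise, put $x=1-1/(N-i)\in[1/2,1)$. Then (16) and (18) give $c_i+c_{i+1}x^k+zx^{2k}\ge0$. Choosing $k\ge1$ with $1/(2\sqrt z)\le x^k<1/\sqrt z$, we obtain

$$c_{i+1}\ge-3c_i\sqrt z.$$

Now let $n\ge N\log(4\sqrt z)$ and $\Phi=W_{p,n}$. If $p\le i/N$, then (17) is zero. If $p>i/N$, then

$$\frac{\psi((i+j)/N)}{\psi(i/N)}=\Big(\Big(1-\frac j{pN-i}\Big)^+\Big)^n\le e^{-jn/N}\le(4\sqrt z)^{-j}.$$

So (17) is at least $\psi(i/N)(c_i-\frac34c_i-\frac1{16})>0$. By (4), $X\ge_{TIP(n,z)}Y$.

For the lower bound, fix $\theta\in(0,1)$ and let $N,z\to\infty$. It suffices to construct pairs that are ordered at infinite degree but not at some degree $n\sim\frac\theta2N\log z$. For $s>2$, put

$$\gamma(s)=\frac{\log(1-2/s)}{\log(1-1/s)},$$

so that $\gamma(s)=2+1/s+O(s^{-2})$ as $s\to\infty$, and write $\gamma=\gamma(N)$. In each of the two cases below we choose $\xi\in(0,1)$ with $\log(1/\xi)\sim\frac12\log z$. We then define $n$, $s$ and $p$ by

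$$n=\lfloor\theta N\log(1/\xi)\rfloor,\qquad(1-1/s)^n=\xi,\qquad p=s/N.$$

Thus $s\sim\theta N$, and eventually $p<1$. All unspecified $c_j$ are zero.

Suppose first that $z\ge N$. Put

$$A=\lfloor z^{1/\gamma}\rfloor,\qquad\xi=\frac\gamma{(\gamma-1)A},\qquad T=\frac{\xi^{-\gamma}}{\gamma-1}\sim\frac z4,$$

and take $(c_0,c_1,c_2)=(1,-A,\lceil T\rceil)$. Eventually (16) holds. The convex function $1-Ax+Tx^\gamma$ and its derivative vanish at $\xi$, so the function is non-negative for $x\ge0$. Taking $x=(1-1/N)^k$, for which $x^\gamma=(1-2/N)^k$, we obtain $S_X(k,z)\ge S_Y(k,z)$ for every $k$. On the other hand, for $\Phi=W_{p,n}$, (17) equals

$$1-A\xi+\lceil T\rceil\xi^{\gamma(s)}\le T\xi^\gamma\big\{(1+1/T)\,\xi^{\gamma(s)-\gamma}-1\big\}.$$

This is eventually negative, because $(\gamma(s)-\gamma)\log(1/\xi)\sim(\theta^{-1}-1)(\log z)/(2N)$, whereas $1/T=O(1/N)$.

Suppose now that $z<N$. Put

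$$A=\lfloor\sqrt{z/2}\rfloor,\qquad\xi=1/A,\qquad\tau=(\log A)/N,$$

and let $\ell$ be the least integer with $A^\ell\tau\ge\sqrt A$. Since $A^2\tau<\log A<\sqrt A$, we have $\ell\ge3$. Also, $A^\ell\tau<A^{3/2}$, $\ell=O(\log N)$ and $\ell^2\tau\to0$. Take

$$(c_0,c_1,c_2)=(1,-2A,A^2),\qquad c_\ell=\lceil\theta^{-1/2}A^\ell\tau\rceil\sim\theta^{-1/2}A^\ell\tau.$$

Eventually $\ell<N$ and (16) holds. For $k\ge1$, put $x=(1-1/N)^k$ and $r=1/(Ax)$. From (17) and $1-x^{\gamma-2}\le(\gamma-2)\log(1/x)$, we obtain

$$S_X(k,z)-S_Y(k,z)\ge r^{-2}\big\{(r-1)^2-(\gamma-2)\log(Ar)\big\}+c_\ell(1-\ell/N)^k. \tag{19}$$

We need only consider those $k$ for which the expression in braces is negative. Since $\log r\le|r-1|$, we have $r=1+O(\sqrt\tau)$ uniformly over these $k$, and hence $k=O(N\log A)$. It follows, again uniformly, that

$$(1-\ell/N)^k=(Ar)^{-\ell}\exp\{O(k\ell^2/N^2)\}\sim A^{-\ell}.$$

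The right-hand side of (19) is then at least $\tau(-1+\theta^{-1/2}+o(1))$, which is eventually positive. So $X\ge_{TIP(\infty,z)}Y$.

Finally, $(1-\ell/s)^n=\xi^\ell\exp\{O(n\ell^2/s^2)\}\sim A^{-\ell}$. For $\Phi=W_{p,n}$, (17) therefore equals

$$-1+\xi^{\gamma(s)-2}+c_\ell(1-\ell/s)^n=\tau\big(-\theta^{-1}+\theta^{-1/2}+o(1)\big),$$

which is eventually negative.

In both cases, $d(N,z)>n$ for all sufficiently large $N$ and $z$. Letting $\theta\uparrow1$ completes the proof. □

## 4. An example

Consider the passage from the first to the second degree. For $n=1$ and $m=2$, we have $y_a=1$, $\beta(a)=(a+3)/4$ and $b(a)-1=a^2/(4(1+a))$. Taking the supremum in Definition 6 gives

$$L_{1,2}(v)=\frac{1+v-\sqrt{1-v}}2,\qquad\rho_{1,2}=\frac34,\qquad\delta_{1,2}=\frac18.$$

So, if $X\ge_{TIP(2,z)}Y$, no measure in $C_1$ can find poverty in $X$ lower than in $Y$ by more than 25%, or by more than one eighth of the poverty line.

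The second bound is attained with three individuals. Let $z=4$, and let $X$ and $Y$ have incomes $(0,3,3)$ and $(1,1,4)$. The poverty gaps are $(4,1,1)$ and $(3,3,0)$. The difference $G_X^{[1]}-G_Y^{[1]}$ is piecewise linear, with values $0,\frac13,-\frac13,0$ at $p=0,\frac13,\frac23,1$. Thus the TIP curves cross, but the integral of their difference over $[0,p]$ is always non-negative. Both distributions have $S(1,z)=2$ and $S(2,z)=8/3$. Therefore $X\ge_{TIP(2,z)}Y$.

The mean gap of the poorest two thirds of the population is a measure in $C_1$. It equals $5/2$ for $X$ and $3$ for $Y$, a reversal of exactly $z/8$. The corresponding pair $(5/8,3/4)$ lies on the lower boundary of (10).

Table 1 lists other values obtained from (8) and (15).

**Table 1:** *Best constants for measures in $C_n$ under dominance of degree $m$ (decimals are rounded).*

| $(n,m)$ | $\rho_{n,m}$ | $\delta_{n,m}$ |
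|---|---|---|
| $(1,2)$ | $3/4$ | $1/8$ |
| $(1,3)$ | $19/27$ | $0.156$ |
| $(1,\infty)$ | $1-e^{-1}$ | $0.210$ |
| $(2,3)$ | $4(1+2\sqrt7)/27$ | $4/121$ |
| $(2,\infty)$ | $0.828$ | $0.092$ |

## 5. Final remarks

Theorem 8 gives TIP dominance of any degree an exact meaning in every class $C_n$. In particular, agreement of all the $S$-indices almost settles the comparison in $C_n$ when $n$ is large, since the relative size of a reversal is at most $1/(2n)$. For populations of size $N$ with integer incomes and an integer poverty line, Theorem 10 shows that such agreement settles the comparison completely once $n\ge N\log(4\sqrt z)$.

The bounds also apply to measures that are not linear. If $X\ge_{TIP(m,z)}Y$ with $2\le m\le\infty$, then Corollary 9 and (4) give $G_X^{[1]}(p,z)\ge\rho_{1,m}G_Y^{[1]}(p,z)$ for all $p$. By the quantile characterization of the increasing convex order (Shaked and Shanthikumar, 2007, Section 4.A), this is equivalent to

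$$\int_0^1\varphi(g_X(t))\,dt\ge\int_0^1\varphi(\rho_{1,m}\,g_Y(t))\,dt$$

for every non-decreasing convex $\varphi$. For the indices $FGT_\alpha(X,z)=\int_0^1g_X(t)^\alpha dt$ of Foster *et al.* (1984), we obtain

$$FGT_\alpha(X,z)^{1/\alpha}\ge\rho_{1,m}\,FGT_\alpha(Y,z)^{1/\alpha}\ge(1-e^{-1})\,FGT_\alpha(Y,z)^{1/\alpha},\qquad\alpha\ge1.$$

Our sharpness statements concern the classes $C_n$ as a whole. We do not claim that the constants are best for each individual measure, or for a fixed $\alpha$.
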